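\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Closed-loop guarantees of data-driven $H_\infty$ predictive control: a test vector approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the main theorem of Wu, Guo, Li and Chen on data-driven $H_\infty$ predictive control. As in that theorem, the online problem is assumed to be feasible at every step with bounded solutions. The data-based linear matrix inequality is evaluated at one explicit vector, and the resulting scalar inequality is summed over time. This yields disturbance attenuation, the $H_\infty$ bound and, for finite-energy disturbances, convergence of the state. Constraint satisfaction follows from the Cauchy--Schwarz inequality. No Finsler lemma, S-lemma, bounded real lemma or duality argument is used. Two points of the original formulation have to be made precise: the slack variable $\beta$ is nonnegative, and, for constraint satisfaction only, an enlarged ellipsoid level is also used in the output inequality. A scalar example shows that the theorem is false if either convention is dropped.
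\end{abstract}

\section{Introduction}

Data-driven control computes a feedback law directly from recorded trajectories. When disturbances and time-domain constraints are both present, the law can be recomputed at each sampling instant from linear matrix inequalities (LMIs), as in robust model predictive control \cite{kothare}. The gain and the Lyapunov matrix then vary with time, so the closed loop needs its own analysis.

In \cite{sca,cs}, a dissipation constraint was introduced to preserve disturbance attenuation under such updates when the model is known. In \cite{slemma}, $H_\infty$ controllers were obtained from noisy data through a matrix S-lemma, and in \cite{finsler}, exact data were treated through a matrix Finsler's lemma. In \cite{li}, the S-lemma design was combined with the dissipation constraint. In \cite{wu}, Wu, Guo, Li and Chen used input-state-disturbance data to allow an unknown disturbance matrix and a disturbance term in the output. Their main result, \cite[Theorem~2]{wu}, asserts constraint satisfaction, stabilization, an $H_\infty$ bound and disturbance attenuation.

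Most of the work behind that theorem lies in passing from the data-based LMI to a dissipation inequality. In \cite[Section~III-A]{wu}, this involves the bounded real inequality, three Schur complements, the matrix Finsler's lemma and a congruence. The shortest earlier argument of this kind that we know is the sufficiency proof of \cite[Theorem~3]{finsler}, for a Lur'e system LMI with the same pattern. It uses a congruence, a Schur complement, multiplication by $[\,I\ A\ B\ E\,]$ to remove the data, and two further Schur complements. In \cite[Theorem~1]{nguyen}, a dualization result takes the place of the last step. Each of these arguments goes through a dual matrix inequality and converts it back.

The present article avoids that conversion. Its contributions are the following.

(1) For $\beta\ge0$, the dissipation inequality is obtained by evaluating the LMI at a single vector. No transformed matrix inequality is formed, and only the Lyapunov variable $Q$ is inverted.

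(2) The same evaluation produces an extra term $\varepsilon\|x\|^2$, with $\varepsilon>0$ independent of time when the LMI multiplier is bounded. Under the feasibility and boundedness hypotheses of \cite{wu}, one telescoping sum then proves the three dynamic claims together. It gives convergence of the state for finite-energy disturbances, whereas the estimate in \cite{wu} bounds only the energy of the performance output.

(3) The two conventions under which we state the theorem, on the sign of $\beta$ and on the ellipsoid level, are shown to be indispensable.

Three ingredients are borrowed. Removing the data by means of $[\,I\ A\ B\ E\,]$ is taken from \cite{finsler}. The telescoping sum is that of \cite{sca,cs} and \cite[Lemma~3]{li}, written with a storage function. The vector is suggested by the standard description of a Schur complement as a partial minimum \cite[Appendix~A.5.5]{boyd}. No result of these works is invoked in the proof.

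Section~II recalls the control scheme. Section~III contains the proof, Section~IV gives the example, and Section~V concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, and $\col(\cdot)$ stacks its arguments vertically. For a symmetric matrix, $>0$ and $\ge0$ mean positive definite and positive semidefinite, and $\ast$ marks a block determined by symmetry.

\section{Problem formulation}

The plant is
\begin{equation}\label{sys}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Ew(t),\\
y_1(t)&=C_1x(t)+D_1u(t)+E_1w(t),\\
y_2(t)&=C_2x(t)+D_2u(t),
\end{aligned}
\end{equation}
where $A,B,E$ are unknown and the other matrices are known. The output $y_2$ is required to satisfy
\begin{equation}\label{con}
|y_{2m}(t)|\le y_{2m,\max},\qquad t\ge0,\quad m=1,\dots,q_2 .
\end{equation}
An offline experiment supplies matrices $\hat X_-,\hat U,\hat W,\hat X_+$ whose columns are the recorded states, inputs, disturbances and successor states. Let $\Pi$ be the set of triples $(A,B,E)$ with
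\begin{equation}\label{data}
\hat X_+=A\hat X_-+B\hat U+E\hat W .
\end{equation}
The true plant belongs to $\Pi$. Nothing else about the data will be used.

\textbf{Assumption 1.} The online disturbance has finite energy, that is, $\sum_{t=0}^\infty\|w(t)\|^2<\infty$.

For matrices $Q=Q^\top$, $L$ and scalars $\beta$, $\gamma$, with $\gamma\ge0$, put $C_L=C_1Q+D_1L$ and
\[
M=\begin{bmatrix}
Q-\beta I&0&0&0&0&0&0\\
\ast&0&0&0&Q&0&0\\
\ast&\ast&0&0&L&0&0\\
\ast&\ast&\ast&0&0&I&0\\
\ast&\ast&\ast&\ast&Q&-C_L^\top E_1&C_L^\top\\
\ast&\ast&\ast&\ast&\ast&\gamma^2I-E_1^\top E_1&0\\
\ast&\ast&\ast&\ast&\ast&\ast&I
\end{bmatrix},\qquad
N=\begin{bmatrix}\hat X_+\\-\hat X_-\\-\hat U\\-\hat W\\0\\0\\0\end{bmatrix}.
\]
Let $M_0$ consist of the last three block rows and columns of $M$. Fix weights $r_1,r_2$, a level $\sigma_s>0$ and a symmetric matrix $\Lambda$ with $\Lambda_{mm}\le y_{2m,\max}^2$ for all $m$. At time $t$, the scheme \cite[problem~(37)]{wu} minimizes $r_1\sigma+r_2\gamma^2$ over $(\sigma,\lambda,\beta,\gamma,Q,L)$ subject to
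\begin{subequations}\label{opt}
\begin{gather}
M+\lambda NN^\top\ge0,\label{lmi}\\
M_0>0,\label{strict}\\
\begin{bmatrix}\Lambda/s_t&C_2Q+D_2L\\ \ast&Q\end{bmatrix}\ge0,\label{out}\\
\begin{bmatrix}\sigma&x(t)^\top\\ \ast&Q\end{bmatrix}\ge0,\qquad \sigma\le\sigma_s(1+\eta_t),\label{ell}\\
\begin{bmatrix}V_{t-1}(x(t))+p_0-p_{t-1}&x(t)^\top\\ \ast&Q\end{bmatrix}\ge0\qquad(t\ge1).\label{dis}
\end{gather}
\end{subequations}
Here $\eta_t\ge0$ is a relaxation parameter, and the level $s_t>0$ is specified in Remark~1. The solution used at time $t$ carries the subscript $t$. Since \eqref{strict} gives $Q_t>0$, we may define
\begin{gather}
P_t=Q_t^{-1},\qquad V_t(x)=x^\top P_tx,\qquad u(t)=L_tP_tx(t),\label{law}\\
p_0=V_0(x(0)),\qquad p_t=p_{t-1}+V_t(x(t))-V_{t-1}(x(t)).\label{p}
\end{gather}

\textbf{Remark 1:} Two conventions are needed.
\begin{itemize}
\item \emph{Sign of $\beta$.} We take $\beta\ge0$. No sign is prescribed in \cite{wu}, while the LMIs of \cite{finsler,li} on which it builds require $\beta>0$.
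\item \emph{Ellipsoid level.} For constraint satisfaction we take $s_t=\sigma_s(1+\eta_t)$. This agrees with Step~2 of \cite[Algorithm~1]{wu}, which replaces $\sigma_s$ by the enlarged level. The display \cite[(37)]{wu}, read literally, keeps $s_t=\sigma_s$. The two readings coincide when $\eta_t=0$, and the other three claims are proved for both.
\end{itemize}
Section~IV shows that neither convention can be omitted. We have also corrected the misprints $C_L=CQ+BL$ and $K_t=L_tQ_t$ to the expressions that the derivation in \cite{wu} produces.

\section{Main results}

We first treat one time step and then sum over time.

\subsection{Data-driven dissipation inequality}

\textbf{Lemma 1.} Let \eqref{lmi} hold with $Q>0$ and $\beta\ge0$, and let $\varepsilon>0$ satisfy $\varepsilon\lambda\hat X_-\hat X_-^\top\le I$. Put $P=Q^{-1}$ and $V(x)=x^\top Px$. For any $(A,B,E)\in\Pi$ and any vectors $x,w$, let
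\[
u=LPx,\qquad x_+=Ax+Bu+Ew,\qquad y_1=C_1x+D_1u+E_1w .
\]
Then
\begin{equation}\label{step}
V(x_+)+\varepsilon\|x\|^2+\|y_1\|^2\le V(x)+\gamma^2\|w\|^2 .
\end{equation}

\textbf{Proof:} Put $z=Px_+$ and $c=C_LPx$, so that $y_1=c+E_1w$. We evaluate \eqref{lmi} at
\[
v=\col\bigl(z,\ A^\top z+\varepsilon x,\ B^\top z,\ E^\top z,\ -Px,\ -w,\ c\bigr).
\]
By \eqref{data}, $N^\top v=-\varepsilon\hat X_-^\top x$, and hence $\lambda\|N^\top v\|^2\le\varepsilon\|x\|^2$. The first diagonal block of $M$, the off-diagonal blocks $Q,L,I$, and $M_0$ contribute to $v^\top Mv$, in this order,
\begin{align*}
z^\top(Q-\beta I)z&=V(x_+)-\beta\|z\|^2,\\
-2z^\top(Ax+Bu+Ew)-2\varepsilon\|x\|^2&=-2V(x_+)-2\varepsilon\|x\|^2,\\
V(x)-2c^\top E_1w-2\|c\|^2+\gamma^2\|w\|^2-\|E_1w\|^2+\|c\|^2&=V(x)+\gamma^2\|w\|^2-\|y_1\|^2 .
\end{align*}
Adding these and using $\beta\ge0$ gives
\[
0\le v^\top(M+\lambda NN^\top)v\le V(x)+\gamma^2\|w\|^2-V(x_+)-\varepsilon\|x\|^2-\|y_1\|^2 ,
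\]
which is \eqref{step}. \hfill$\Box$

\subsection{Moving horizon predictive control}

The following is \cite[Theorem~2]{wu} with the conventions of Remark~1. The four claims are numbered as they are there.

\textbf{Theorem 1:} Consider a trajectory of \eqref{sys} and \eqref{law} with $(A,B,E)\in\Pi$. Suppose that
\begin{itemize}
\item at every $t\ge0$, the point $(\sigma_t,\lambda_t,\beta_t,\gamma_t,Q_t,L_t)$ satisfies \eqref{opt}, with $\beta_t\ge0$;
\item the sequences $\lambda_t$ and $\gamma_t$ are bounded.
\end{itemize}
Put $\gamma_\infty=\lim_{t\to\infty}\max_{i\le t}\gamma_i<\infty$. Then the following hold.

(i) If $s_t=\sigma_s(1+\eta_t)$ for all $t$, the constraint \eqref{con} is satisfied.

(ii) Under Assumption~1, the system is stabilized: $x(t)\to0$, and for some $\varepsilon>0$ depending only on $\hat X_-$ and $\sup_t\lambda_t$,
\begin{equation}\label{energy}
\sum_{i=0}^\infty\bigl(\varepsilon\|x(i)\|^2+\|y_1(i)\|^2\bigr)\le V_0(x(0))+\gamma_\infty^2\sum_{i=0}^\infty\|w(i)\|^2 .
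\end{equation}

(iii) The $H_\infty$ level is at most $\gamma_\infty$: under Assumption~1 and for $x(0)=0$,
\[
\sum_{i=0}^\infty\|y_1(i)\|^2\le\gamma_\infty^2\sum_{i=0}^\infty\|w(i)\|^2 .
\]

(iv) For all $t\ge t_0\ge0$ and all $\gamma\ge\max_{t_0\le i\le t}\gamma_i$, in particular for $\gamma=\gamma_\infty$, we have $p_0-p_{t_0}\ge0$ and
\[
\sum_{i=t_0}^t\bigl(\|y_1(i)\|^2-\gamma^2\|w(i)\|^2\bigr)\le V_{t_0}(x(t_0))+p_0-p_{t_0}.
\]

\textbf{Proof:} If $a$ is a scalar and $\left[\begin{smallmatrix}a&b^\top\\ b&Q_t\end{smallmatrix}\right]\ge0$, evaluation at $\col(1,-P_tb)$ gives $V_t(b)\le a$. Let $b_m^\top$ be row $m$ of $C_2Q_t+D_2L_t$. Applying this observation to a principal submatrix of \eqref{out}, to \eqref{ell}, and to \eqref{dis} combined with \eqref{p}, we obtain
\[
V_t(b_m)\le y_{2m,\max}^2/s_t,\qquad V_t(x(t))\le\sigma_s(1+\eta_t),\qquad p_t\le p_0 ,
\]
where the last inequality is trivial for $t=0$. Since $y_{2m}(t)=b_m^\top P_tx(t)$, the Cauchy--Schwarz inequality gives $|y_{2m}(t)|^2\le V_t(b_m)V_t(x(t))$. This proves (i).

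As $\lambda_t$ is bounded, one $\varepsilon>0$ satisfies $\varepsilon\lambda_t\hat X_-\hat X_-^\top\le I$ for all $t$. Put
\[
S_t=V_t(x(t))+p_0-p_t\ge0 .
\]
By \eqref{p}, $S_{i+1}-S_i=V_i(x(i+1))-V_i(x(i))$. Summing \eqref{step} over the times $i=t_0,\dots,t$ therefore gives
\[
\sum_{i=t_0}^t\bigl(\varepsilon\|x(i)\|^2+\|y_1(i)\|^2-\gamma_i^2\|w(i)\|^2\bigr)\le S_{t_0}-S_{t+1}\le S_{t_0}.
\]
This implies (iv). Taking $t_0=0$ and $t\to\infty$ gives \eqref{energy}. Thus $\sum_i\|x(i)\|^2<\infty$, which proves (ii), and setting $x(0)=0$ in \eqref{energy} proves (iii). \hfill$\Box$

\medskip
\textbf{Remark 2:} The proof does not use optimality, stabilizability, observability, or bounds on $\sigma_t,\beta_t,Q_t,L_t$, all of which are assumed in \cite{wu}. It uses \eqref{strict} only through $Q_t>0$. Feasibility at every step is a hypothesis, as it is in \cite[Theorem~2]{wu}, and we make no claim about recursive feasibility. Also as in \cite{wu}, $\gamma_\infty$ is formed along the trajectory. A bound on $\gamma_t$ common to all trajectories from $x(0)=0$ bounds the induced $\ell_2$ gain of the closed loop.

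\textbf{Remark 3:} In \cite{wu}, stabilization is concluded from \eqref{energy} without the term $\varepsilon\|x(i)\|^2$. That estimate gives $y_1(t)\to0$, but under feedback, observability of $(C_1,A)$ does not by itself turn this into $x(t)\to0$. For example, $x(t+1)=u(t)$ with $y_1=x-u$ and $u=x$ has zero output and a constant state. The shift $\varepsilon x$ in the test vector makes a separate argument for the state unnecessary.

\textbf{Remark 4:} Lemma~1 also covers the fixed-gain design of \cite[Theorem~1]{wu}. Keep the solution of time $0$, with $\beta\ge0$ and $s_0=\sigma_s$, and put $K=LP$. With $w=0$, \eqref{step} gives $P-(A+BK)^\top P(A+BK)\ge\varepsilon I$, so $A+BK$ is Schur stable. Summing \eqref{step} gives the $H_\infty$ level $\gamma$ and the bound $V(x(t))\le V(x(0))+\gamma^2\sum_i\|w(i)\|^2$. By the proof of (i), the constraint \eqref{con} holds whenever this bound is at most $\sigma_s$. For a fixed gain, some such restriction on $w$ is needed, as Case~2 below shows.

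\section{Numerical example}

This section is not part of the proof. It shows that the conventions of Remark~1 cannot be dropped, even if the solutions are optimal and bounded. For $a\in\{0,1\}$, consider the controllable and observable plant
\[
x(t+1)=ax(t)+u(t)+w(t),\qquad y_1=x/2,\qquad y_2=x .
\]
Let $y_{2,\max}=\Lambda=\sigma_s=s_t=1$. Take $r_1=1$ and $r_2=0$, a choice listed in \cite[Remark~2]{wu}. An experiment of length three, started at the state $1$, gives
\[
Z:=\begin{bmatrix}\hat X_-\\ \hat U\\ \hat W\end{bmatrix}
=\begin{bmatrix}1&a&a^2+1\\0&1&0\\0&0&1\end{bmatrix}.
\]
The squares of the entries of $Z^{-1}$ sum to at most $8$, so $ZZ^\top\ge I/8$. At every time choose
\begin{equation}\label{sol}
Q=1,\quad L=0,\quad \gamma^2=3,\quad \lambda=32,\quad \beta=\tfrac12-2a^2,\quad \sigma=x(t)^2 .
\end{equation}
Every $v\in\mathbb R^7$ can be written as $\col(z,az+\delta_1,z+\delta_2,z+\delta_3,\xi,\omega,c)$. With $\delta=\col(\delta_1,\delta_2,\delta_3)$ we have $N^\top v=-Z^\top\delta$, and so
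\begin{align*}
v^\top(M+\lambda NN^\top)v&\ge v^\top Mv+4\|\delta\|^2\\
&=\tfrac12(z+2\omega)^2+\tfrac12(\xi+2az)^2+(\tfrac12\xi+2\delta_1)^2+(c+\tfrac12\xi)^2+(\omega+\delta_3)^2+4\delta_2^2+3\delta_3^2 .
\end{align*}
Hence \eqref{lmi} holds. Conditions \eqref{strict}, \eqref{out} and \eqref{dis} hold by inspection, with $p_t=p_0$, and \eqref{ell} holds if $x(t)^2\le1+\eta_t$. Every feasible point has $Q\le1$ by \eqref{out}, and thus $\sigma\ge x(t)^2$. Therefore \eqref{sol} is optimal whenever it is feasible. Now run the closed loop from $x(0)=0$, with $w(t)=0$ for $t\ge1$.

\emph{Case 1 (negative $\beta$).} Let $a=1$, $w(0)=1$ and $\eta_t=0$ for all $t$, so that $\beta=-3/2$. Then $x(t)=1$ and $y_1(t)=1/2$ for all $t\ge1$. The solutions are optimal and bounded, but (ii), (iii) and (iv) all fail.

\emph{Case 2 (level enlarged only in \eqref{ell}).} Let $a=0$ and $w(0)=2$, with $\eta_1=3$ and $\eta_t=0$ otherwise, so that $\beta=1/2$. The solutions are again optimal and bounded, but $y_2(1)=2$ violates \eqref{con}.

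\section{Conclusion}

The closed-loop theorem of \cite{wu} has been proved from one evaluation of its data-based LMI, one telescoping sum and the Cauchy--Schwarz inequality. The proof needs feasibility at every step with $\beta_t\ge0$, bounds on $\lambda_t$ and $\gamma_t$, and, for the output constraint, the same ellipsoid level in \eqref{out} and \eqref{ell}. It also shows that the bound on the multiplier $\lambda_t$ provides a uniform dissipation margin, from which convergence of the state under finite-energy disturbances follows directly.

\begin{thebibliography}{9}

\bibitem{kothare}
M.~V. Kothare, V.~Balakrishnan, and M.~Morari, ``Robust constrained model predictive control using linear matrix inequalities,'' \emph{Automatica}, vol.~32, no.~10, pp.~1361--1379, 1996.

\bibitem{sca}
C.~W. Scherer, H.~Chen, and F.~Allg\"ower, ``Disturbance attenuation with actuator constraints by hybrid state-feedback control,'' in \emph{Proc. 41st IEEE Conference on Decision and Control}, 2002.

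\bibitem{cs}
H.~Chen and C.~W. Scherer, ``Moving horizon $H_\infty$ control with performance adaptation for constrained linear systems,'' \emph{Automatica}, vol.~42, no.~6, pp.~1033--1040, 2006.

\bibitem{slemma}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: non-conservative design via a matrix S-lemma,'' arXiv:2006.00870, 2020.

\bibitem{finsler}
H.~J. van Waarde and M.~K. Camlibel, ``A matrix Finsler's lemma with applications to data-driven control,'' arXiv:2103.13461, 2021.

\bibitem{li}
N.~Li, I.~Kolmanovsky, and H.~Chen, ``Data-driven predictive control with adaptive disturbance attenuation for constrained systems,'' arXiv:2403.14935, 2024.

\bibitem{wu}
W.~Wu, L.~Guo, N.~Li, and H.~Chen, ``Data-driven $H_\infty$ predictive control for constrained systems: a Lagrange duality approach,'' arXiv:2412.18831, 2024.

\bibitem{nguyen}
E.~T. Nguyen and H.~J. van Waarde, ``Synthesis of dissipative systems using input-state data,'' arXiv:2501.18330, 2025.

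\bibitem{boyd}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
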